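# The critical smoothness of the terminal law in stochastic optimal control with fixed marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stochastic optimal control problem with two fixed marginals. The cost $L$ is smooth and uniformly convex in the drift $u$, grows like $|u|^p$ with $p>2$, and has first derivatives in time and space dominated by $1+L$. For marginals with finite $p$-th moments, we prove that the minimizer solves the forward–backward stochastic differential equation of Mikami and Thieullen if the $p$-th root of the terminal density belongs to $W^{(p-2)/(p-1),\,p}$. For every such cost and in every dimension, we construct counterexamples showing that this order of smoothness is optimal. They also give an exact Dini criterion for slowly varying refinements of it.

*Keywords:* Stochastic control; Forward–backward stochastic differential equation; Fractional Sobolev space; Lacunary series

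## 1. Introduction

Let $P_0$ and $P_1$ be Borel probability measures on $\mathbf R^d$, and let $L(t,x;u)\ge0$ be convex in $u$. Call a process *admissible* if, on some filtered probability space,
$$X(t)=X(0)+\int_0^t\beta(s)\,ds+W(t),$$
where $W$ is a Brownian motion, $\beta$ is progressively measurable and $E\int_0^1|\beta|\,dt<\infty$. Put
$$V(P_0,P_1):=\inf\Big\{E\int_0^1L(t,X(t);\beta(t))\,dt\ \Big|\ X\text{ admissible},\ X(0)\sim P_0,\ X(1)\sim P_1\Big\}.\tag{1.1}$$
The infimum does not change if $\beta$ is required to be adapted to $X$ (see [9, (1.12)–(1.13)]).

Let $H(t,x;\cdot)$ be the Legendre transform of $L(t,x;\cdot)$. For a class of smooth superlinear costs, Mikami and Thieullen [9] proved that
$$V(P_0,P_1)=\sup_{f\in C_b^\infty}F(f),\qquad F(f):=\int f\,dP_1-\int\varphi_f(0,\cdot)\,dP_0,\tag{1.2}$$
where $\varphi_f$ is the classical solution of
$$\partial_t\varphi+\tfrac12\triangle\varphi+H(t,x;D_x\varphi)=0,\qquad\varphi(1,\cdot)=f.\tag{1.3}$$

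Their second theorem describes the minimizer $X$ by a forward–backward stochastic differential equation (FBSDE). With $Z(t):=D_uL(t,X(t);\beta(t))$, it reads
$$\begin{aligned}X(t)&=X(0)+\int_0^tD_zH(s,X(s);Z(s))\,ds+W(t),\\ Y(t)&=f(X(1))-\int_t^1L\big(s,X(s);D_zH(s,X(s);Z(s))\big)\,ds-\int_t^1\langle Z(s),dW(s)\rangle.\end{aligned}\tag{1.4}$$

**Definition 1.1.** We say that *the FBSDE holds for* $(P_0,P_1)$ if $V(P_0,P_1)<\infty$, the minimizer satisfies $\int_0^1|Z|^2dt<\infty$ a.s., and (1.4) holds for some $f\in L^1(P_1)$ and some continuous $Y$ adapted to $X$.

The proof of (1.4) in [9, Theorem 2.2] requires exactly quadratic growth. As explained in [9, Remark 2.2], a faster growing cost no longer controls the stochastic integral. We determine how far that theorem extends when $L$ grows like $|u|^p$, $p>2$. The answer depends on the smoothness of $P_1$, and the critical order is
$$\alpha_*:=\frac{p-2}{p-1}=2-q,\qquad q:=\frac p{p-1}\in(1,2).$$
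It tends to $0$ as $p\downarrow2$, in agreement with the absence of a smoothness assumption in [9].

The exponent has a heuristic explanation. An oscillation of $f$ of height $1$ and wavelength $r$ produces $|Z|\approx r^{-1}$ during a time $r^2$, so it adds about $1$ to $\int|Z|^2dt$. The corresponding drift has size $r^{1-q}$, and it changes the terminal density only by $r^{2-q}$.

For quadratic costs, $f$ is a Schrödinger potential (see [11]). The duality (1.2) was generalized in [8,12]. In [8] the optimal drift is identified as a limit along maximizing sequences, which does not yield a terminal function $f$. Dual optimizers have been constructed for problems with a free end time [2] and for the Schrödinger–Bass problem [5]. The related mean field planning problem with diffusion was solved by Lions and Porretta for essentially quadratic Hamiltonians (see [10]), and the general case is listed as largely open in [4, Section 4]. We know of no earlier result identifying the smoothness of $P_1$ needed for (1.4) when $p>2$.

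The main new step is Theorem 2.1: near $t=1$, the minimizer spends at most a constant times what the reversed heat flow spends, up to a term linear in time. We prove it with a competitor that runs the minimizer slightly faster, postpones its last displacement, and then performs that displacement slowly.

The other tools are known. They are time reversal [3], the stochastic Euler–Lagrange condition [1,7], Komlós' theorem [6], and the passage to the limit in Itô's formula along a maximizing sequence [9]. The counterexample adapts the classical divergence of lacunary series [14, Chapter V].

Section 2 contains the statements, Section 3 the lemmas, and Section 4 the proofs of the theorems.

## 2. Critical smoothness and counterexamples

Throughout, $d\ge1$, $p>2$, and $L\in C^3([0,1]\times\mathbf R^d\times\mathbf R^d;[0,\infty))$ satisfies the following for some constant $C_0$.

**(B.1)** $C_0^{-1}|u|^p-C_0\le L(t,x;u)\le C_0(1+|u|^p)$.

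**(B.2)** $D_u^2L\ge C_0^{-1}I$.

**(B.3)** $|\partial_tL|+|D_xL|\le C_0(1+L)$.

**Remark 2.1.** These conditions imply (A.1)–(A.4) of [9], including both alternatives in (A.4). They exclude the boundedness of $D_u^2L$, which is assumption (A.5) of [9, Theorem 2.2]. An example is $a(t,x)(1+|u|^2)^{p/2}$ with $a\in C^3\cap C_b^1$ and $\inf a>0$.

Let $g_\tau$ be the density of $N(0,\tau I)$, and put
$$\rho_\tau:=g_\tau*P_1,\qquad J(\tau):=\int|D_x\log\rho_\tau|^p\rho_\tau\,dx.$$
We write $\psi^y:=\psi(\cdot+y)$. For $0<\alpha<1$, a function $\psi\in L^p(\mathbf R^d)$ belongs to $W^{\alpha,p}$ if
$$[\psi]_{\alpha,p}^p:=\int\|\psi^y-\psi\|_p^p\,|y|^{-d-\alpha p}\,dy<\infty.$$

**Theorem 2.1** (Terminal estimate). *Suppose that (B.1)–(B.3) hold and $V:=V(P_0,P_1)<\infty$. Then the drift of the minimizer satisfies*
$$E\int_{1-\varepsilon}^1|\beta|^pdt\le C\Big(\varepsilon(1+V)+\int_0^\varepsilon J(\tau)\,d\tau\Big)\qquad(0<\varepsilon\le1),\tag{2.1}$$
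*where $C$ depends only on $d,p,C_0$. If $P_1=\rho\,dx$ and $1-2/p<\alpha<1$, then*
$$E\int_0^1(1-t)^{p(1-\alpha)/2-1}|\beta|^pdt\le C_\alpha\big(1+V+[\rho^{1/p}]_{\alpha,p}^p\big).\tag{2.2}$$

**Theorem 2.2.** *Suppose that (B.1)–(B.3) hold, that $P_0$ and $P_1$ have finite $p$-th moments, and that $P_1=\rho\,dx$ with $\rho^{1/p}\in W^{\alpha_*,p}$. Then the FBSDE holds for $(P_0,P_1)$. Moreover, $Y(0)=f_0(X(0))$ for some $f_0\in L^1(P_0)$, and*
$$E\Big(\int_0^1|Z|^2dt\Big)^{1/2}<\infty,\qquad V(P_0,P_1)=\int f\,dP_1-\int f_0\,dP_0.\tag{2.3}$$

Here $P_0$ may be singular and $\rho$ may vanish. We do not claim that the stochastic integral is square integrable.

To state the converse, put $w(x):=c_d\exp(-\sqrt{1+|x|^2})$, normalized to be a probability density. Call $\theta:(0,1]\to(0,\infty)$ *slowly varying* if it is nondecreasing and $\theta(r/2)/\theta(r)\to1$ as $r\to0$. Examples are $(\log(e/r))^{-a}$ with $a\ge0$.

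**Theorem 2.3** (Counterexample). *Suppose that (B.1)–(B.3) hold, and let $\theta$ be slowly varying with $\int_0^1\theta(r)\,dr/r=\infty$. Let $P_0=w\,dx$. There exists $P_1=\rho\,dx$ with $V(P_0,P_1)<\infty$ such that:*

*(i) $\log(\rho/w)$ is bounded and Hölder continuous of order $\alpha_*$;*

*(ii) for some constant $C$,*
$$\|(\rho^{1/p})^y-\rho^{1/p}\|_p^p\le C|y|^{\alpha_*p}\,\theta(|y|)\qquad(0<|y|\le1);\tag{2.4}$$

*(iii) the minimizer satisfies $\int_0^1|Z|^2dt=\infty$ a.s.*

By (iii), $\int_0^t\langle Z,dW\rangle$ has upper limit $+\infty$ and lower limit $-\infty$ as $t\uparrow1$. Hence (1.4) fails even if the integral is read as an improper one and $f$ is only required to be measurable.

**Corollary 2.1.** *Suppose that (B.1)–(B.3) hold. Consider pairs $(P_0,\rho\,dx)$ with finite $p$-th moments. Let $0<\alpha<1$ and let $\theta$ be slowly varying.*

*(i) The FBSDE holds for all pairs with $\rho^{1/p}\in W^{\alpha,p}$ if and only if $\alpha\ge\alpha_*$.*

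*(ii) It holds for all pairs with $\log(\rho/w)\in C_b^\alpha$ if and only if $\alpha>\alpha_*$.*

*(iii) It holds for all pairs satisfying (2.4) for some $C$ if and only if $\int_0^1\theta(r)\,dr/r<\infty$.*

## 3. Lemmas

From now on (B.1)–(B.3) are in force, and $c,C$ are positive constants that may change from line to line. By convexity and (B.1),
$$|D_uL|\le C(1+|u|^{p-1}),\qquad|H|\le C(1+|z|^q),\qquad|D_zH|\le C(1+|z|^{q-1}).\tag{3.1}$$
The maps $D_uL(t,x;\cdot)$ and $D_zH(t,x;\cdot)$ are inverse to each other. By (B.2),
$$e(t,x;u,z):=L(t,x;u)-\langle u,z\rangle+H(t,x;z)\ge c|u-D_zH(t,x;z)|^2.\tag{3.2}$$

**Lemma 3.1** ([9, Theorem 2.1, Corollary 2.1, Proposition 2.2, Lemma 3.3]). *For $f\in C_b^\infty$, (1.3) has a unique solution $\varphi_f\in C^{1,2}\cap C_b^{0,1}$, and (1.2) holds. If $V(P_0,P_1)<\infty$, there is a minimizer, unique in law, and its drift has the form $\beta(t)=b(t,X(t))$.*

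For an admissible $X$ of finite cost, put $e_f(s):=e(s,X(s);\beta(s),D_x\varphi_f(s,X(s)))$. Itô's formula gives
$$\varphi_f(t,X(t))-\varphi_f(0,X(0))=\int_0^t(L-e_f)\,ds+\int_0^t\langle D_x\varphi_f(s,X(s)),dW(s)\rangle.\tag{3.3}$$
Here and below, omitted arguments of $L$ are $(s,X(s);\beta(s))$.

Let $X^f$ be the diffusion with initial law $P_0$ and the bounded drift $b_f:=D_zH(\cdot\,;D_x\varphi_f)$. Along $X^f$ we have $e_f=0$. By (3.3), $X^f$ is therefore the minimizer between its own marginals.

**Lemma 3.2.** *The function $J$ is nonincreasing. If $P_1=\rho\,dx$ and $0<\alpha<1$, then*
$$\int_0^\infty\tau^{p(1-\alpha)/2-1}J(\tau)\,d\tau\le C[\rho^{1/p}]_{\alpha,p}^p.$$

**Proof.** Monotonicity follows from Jensen's inequality for the convex function $(m,r)\mapsto|m|^pr^{1-p}$.

Let $\psi=\rho^{1/p}$ and let $G$ be a standard Gaussian vector. By symmetry,
$$D_x\rho_\tau(x)=\frac1{2\sqrt\tau}E\big[G\{\psi(x+\sqrt\tau G)^p-\psi(x-\sqrt\tau G)^p\}\big].$$
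The inequality $|a^p-b^p|\le p|a-b|\max(a,b)^{p-1}$ and Hölder's inequality give
$$|D_x\rho_\tau(x)|^p\le C\tau^{-p/2}\rho_\tau(x)^{p-1}E\big[|G|^p|\psi(x+\sqrt\tau G)-\psi(x-\sqrt\tau G)|^p\big].$$
Hence
$$J(\tau)\le C\tau^{-p/2}E\big[|G|^p\|\psi(\cdot+2\sqrt\tau G)-\psi\|_p^p\big].$$
Multiply by $\tau^{p(1-\alpha)/2-1}$, integrate, and substitute $r=2\sqrt\tau|G|$. Since $G/|G|$ is uniform on the sphere and independent of $|G|$, the result is a constant times $[\psi]_{\alpha,p}^p$. □

**Lemma 3.3.** *(i) If $0<h<1$ and $\int_0^hJ<\infty$, an admissible process on $[0,1-h]$ with final law $\rho_h\,dx$ can be extended to $[0,1]$ with final law $P_1$, at an additional cost of at most $C_0(h+\int_0^hJ)$.*

*(ii) If $\int_0^1J<\infty$, then*
$$V(P_0,P_1)\le C\Big(1+\int|x|^p\,d(P_0+P_1)+\int_0^1J\Big).$$

*(iii) For a Brownian motion $W$ there is a process $v$, adapted to $W$, such that $E\int_0^1|v|^pdt\le C$ and $U(t):=W(t)-\int_0^tv\,ds$ satisfies $|U(t)|\le\sqrt d$.*

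**Proof.** (i) We use the superposition principle [13, Theorem 2.5]. It says that a weakly continuous family of probability measures solving $\partial_tm=\frac12\triangle m-\operatorname{div}(bm)$, with $\iint|b|\,dm_t\,dt<\infty$, is the family of marginals of a weak solution of $dX=b\,dt+dW$.

It applies on $[1-h,1]$ to $m_t=\rho_{1-t}$ and $b=D_x\log\rho_{1-t}$. Concatenate the two processes, making them conditionally independent given the position at time $1-h$. The cost bound follows from (B.1).

(ii) Take $X(0)\sim P_0$, $\xi\sim P_1$ and $W$ independent. On $[0,\frac12]$ use the drift $2(\xi-X(0))$. Then $X(\frac12)=\xi+W(\frac12)$, and (i) applies.

(iii) In each coordinate solve $dU=-(p+2)U(1-U^2)^{-1}dt+dW$ with $U(0)=0$. The generator maps $(1-x^2)^{-p}$ to $p(1-3x^2)(1-x^2)^{-p-2}$, which is bounded above on $(-1,1)$. So the solution stays in $(-1,1)$, and $\sup_{t\le1}E(1-U(t)^2)^{-p}<\infty$. □

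For a minimizer $X$, let $(\mathcal F_t)$ be the usual augmentation of its filtration. For integrable $\xi\ge0$, put $\xi^*:=\sup_tE[\xi|\mathcal F_t]$. Also put $R:=\int_0^1|D_xL|\,dt$, so that $ER\le C_0(1+V)$.

**Lemma 3.4.** *Let $X$ be a minimizer with finite cost $V$, and let $0<a<a'\le1$. Then, almost surely,*
$$|Z(s)|\le\Big(\frac1{a'-a}\int_a^{a'}|Z|\,dt\Big)^*+R^*\qquad\text{for a.e. }s\le a.\tag{3.4}$$
*In particular, for $\ell>0$,*
$$P\Big(\operatorname*{ess\,sup}_{s\le a}|Z(s)|>\ell\Big)\le\frac{C(1+V)}{(1-a)\ell}.\tag{3.5}$$

**Proof.** Let $s<s+r<a$ and let $\eta$ be a bounded $\mathcal F_s$-measurable vector. Let $\phi$ be continuous, zero outside $(s,a')$, equal to $1$ on $[s+r,a]$, and affine on the two remaining intervals.

For every real $\lambda$, the process $X+\lambda\phi\eta$ is admissible and has the same end points as $X$. By (3.1) and (B.3) its cost can be differentiated at $\lambda=0$, which gives
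$$E\Big\langle\eta,\ \frac1r\int_s^{s+r}Z\,dt-\frac1{a'-a}\int_a^{a'}Z\,dt+\int_0^1\phi\,D_xL\,dt\Big\rangle=0.$$
Let $r\to0$ at a Lebesgue point $s$ of $t\mapsto Z(t)\in L^1(P)$. Since $Z(s)$ is $\mathcal F_s$-measurable and $\eta$ is arbitrary,
$$|Z(s)|\le E\Big[\frac1{a'-a}\int_a^{a'}|Z|\,dt+R\ \Big|\ \mathcal F_s\Big].$$
Fubini's theorem gives (3.4). The weak maximal inequality, with $a'=1$, gives (3.5). □

Consequently
$$S(t):=\int_0^tL\,ds+\int_0^t\langle Z,dW\rangle$$
is well defined for $t<1$.

**Lemma 3.5.** *If $V=V(P_0,P_1)<\infty$, there are $f_n\in C_b^\infty$ such that $F(f_n)\to V$ and, for every $t<1$,*
$$\varphi_{f_n}(t,X(t))-\varphi_{f_n}(0,X(0))\to S(t)\quad\text{in probability}.\tag{3.6}$$

**Proof.** We first choose a maximizing sequence whose diffusions have bounded cost. Let $I(f)\ge0$ be the cost of $X^f$. For $0<\lambda<1$, (3.3) gives
$$Ef(X^{\lambda f}(1))-\int\varphi_f(0,\cdot)\,dP_0\ \le\ I(\lambda f)\ =\ \lambda Ef(X^{\lambda f}(1))-\int\varphi_{\lambda f}(0,\cdot)\,dP_0.$$
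Therefore
$$F(\lambda f)-\lambda F(f)\ge(1-\lambda)I(\lambda f)\ge0.$$
For $n\ge2$, choose $f$ with $F(f)\ge V-n^{-2}$ and put $f_n:=(1-1/n)f$. Since $F\le V$, we obtain $F(f_n)\to V$ and $I(f_n)\le V+1$.

Put $Z_n(t):=D_x\varphi_{f_n}(t,X(t))$ and $\beta_n(t):=b_{f_n}(t,X(t))$. By (3.2) and (3.3),
$$cE\int_0^1|\beta-\beta_n|^2dt\le E\int_0^1e_{f_n}\,dt=V-F(f_n)\to0.\tag{3.7}$$
Thus $Z_n=D_uL(t,X;\beta_n)\to Z$ in $dt\,dP$-measure.

By Girsanov's theorem, the relative entropy of the law of $X$ with respect to that of $X^{f_n}$ is at most $\frac12E\int_0^1|\beta-\beta_n|^2dt$. By Pinsker's inequality, the total variation distance between these laws tends to zero.

Fix $t<1$. By (3.5) applied to $X^{f_n}$, the variables $\sup_{s\le t}|D_x\varphi_{f_n}(s,X^{f_n}(s))|$ are bounded in probability. The same is then true of $\sup_{s\le t}|Z_n(s)|$. Together with (3.5) for $X$ and convergence in measure, this gives $\int_0^t|Z_n-Z|^2ds\to0$ in probability. Now (3.6) follows from (3.3) and (3.7). □

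The last lemma is needed for the counterexample.

**Lemma 3.6.** *Let $b$ be Borel with $|b(t,x)|\le C(1-t)^{-(q-1)/2}$. Let $X$ be the weak solution of $dX=b(t,X)dt+dW$ with $X(0)\sim w\,dx$. Then $X(1)$ has a density $mw$ with $c\le m\le C$. Moreover, for $|y|\le1$,*
$$\|m^y-m\|\le C|y|+C\int_0^1\tau^{-1/2}\min(1,|y|\tau^{-1/2})\,\|b(1-\tau,\cdot)\|\,d\tau,\tag{3.8}$$
*where $\|\cdot\|$ is the norm of either $L^\infty$ or $L^p(w\,dx)$.*

**Proof.** Since $q<2$, we have $\int_0^1\|b(t,\cdot)\|_\infty^2dt<\infty$, so $X$ is given by Girsanov's theorem. Its marginals satisfy
$$\mu_t=g_t*w-\int_0^t\operatorname{div}\big(g_{t-s}*(b(s,\cdot)\mu_s)\big)\,ds.\tag{3.9}$$

*Upper bound.* Since $w(x-\xi)\le e^{|\xi|}w(x)$, the operator under the integral has norm at most $C(t-s)^{-q/2}$, both on finite measures and on $wL^\infty$. This singularity is integrable. Hence the unique bounded measure-valued solution of the Volterra equation (3.9) is its Neumann series, which also converges in $wL^\infty$. Thus $\mu_t=m_tw\,dx$ with $\sup_t\|m_t\|_\infty\le C$.

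*Proof of (3.8).* Put $T_\tau\Phi:=w^{-1}\operatorname{div}(g_\tau*(w\Phi))$. For $|y|\le1$,
$$|T_\tau\Phi(x+y)-T_\tau\Phi(x)|\le C\int e^{|\xi|}\big(|Dg_\tau(\xi+y)-Dg_\tau(\xi)|+|y||Dg_\tau(\xi)|\big)|\Phi(x-\xi)|\,d\xi.$$
Translation by $\xi$ has norm at most $e^{|\xi|}$ in both spaces. Therefore
$$\|(T_\tau\Phi)^y-T_\tau\Phi\|\le C\tau^{-1/2}\min(1,|y|\tau^{-1/2})\|\Phi\|.$$
Since $(g_1*w)/w$ is Lipschitz, (3.9) at $t=1$ gives (3.8).

*Lower bound.* Let $B$ be a Brownian motion with initial law $w\,dx$, and let $\mathcal E$ be the Girsanov density. For a.e. $y$,
$$m(y)w(y)=\int w(x)g_1(y-x)\,E[\mathcal E\,|\,B(0)=x,\ B(1)=y]\,dx.$$
Given its end points, $B$ has drift $(y-B(t))/(1-t)$, whose mean absolute value is at most $|y-x|+\sqrt{d/(1-t)}$. As $(1-t)^{-q/2}$ is integrable, the conditional mean of $\log\mathcal E$ is at least $-C(1+|y-x|)$. Apply Jensen's inequality and integrate over $|x-y|\le1$. This gives $m\ge c$. □

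## 4. Proof of the results

**Proof of Theorem 2.1.** Put $A(\varepsilon):=E\int_{1-\varepsilon}^1|\beta|^pdt$. We may assume that $J$ is integrable near $0$. Let $K\ge1$ be a constant to be chosen, and put $h:=K\varepsilon$. Since $A(1)\le C(1+V)$, it suffices to treat $h\le\frac14$.

Put $\lambda:=1-2h$ and $\kappa:=1-\sqrt\lambda\le2h$. Take $U$ and $v$ from Lemma 3.3(iii), for the Brownian motion $W$ of the minimizer. We build a competitor $\tilde X$ in three stages.

*Stage 1: the interval $[0,\lambda]$.* For $0\le t\le1$, define
$$\tilde X(\lambda t):=X(t)-\kappa U(t)-\int_0^t1_{\{s>1-\varepsilon\}}\beta\,ds.$$
Then
$$\tilde X(\lambda t)=X(0)+\int_0^t\big(1_{\{s\le1-\varepsilon\}}\beta+\kappa v\big)\,ds+\sqrt\lambda\,W(t).$$
The process $\sqrt\lambda\,W(s/\lambda)$ is a Brownian motion for $(\mathcal F_{s/\lambda})$. So $\tilde X$ is admissible, and its drift at time $\lambda t$ is $\lambda^{-1}(1_{\{t\le1-\varepsilon\}}\beta(t)+\kappa v(t))$.

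For $t\le1-\varepsilon$, the boundedness of $U$, (3.1) and (B.3) give
$$L\big(\lambda t,X-\kappa U;\lambda^{-1}(\beta+\kappa v)\big)\le L(t,X;\beta)+Ch(1+|\beta|^p+|v|^p).$$
For $t>1-\varepsilon$, the running cost is at most $C(1+h^p|v|^p)$. Hence this stage costs at most
$$V-E\int_{1-\varepsilon}^1L\,dt+Ch(1+V)\le V-C_0^{-1}A(\varepsilon)+Ch(1+V).$$

*Stage 2: the interval $[\lambda,1-h]$.* The missing displacement
$$D:=X(1)-\tilde X(\lambda)=\kappa U(1)+\int_{1-\varepsilon}^1\beta\,dt$$
is known at time $\lambda$. Use the constant drift $D/h$ and an independent Brownian motion $W'$. Then $\tilde X(1-h)=X(1)+W'(h)$ has density $\rho_h$. By Hölder's inequality, this stage costs at most
$$C_0h\big(1+E|D/h|^p\big)\le Ch+C_1K^{1-p}A(\varepsilon),$$
where $C_1$ does not depend on $K$.

*Stage 3: the interval $[1-h,1]$.* By Lemma 3.3(i), we reach $P_1$ at a cost of at most $C_0(h+\int_0^hJ)$.

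The total cost is at least $V$. Therefore
$$\big(C_0^{-1}-C_1K^{1-p}\big)A(\varepsilon)\le C\Big(h(1+V)+\int_0^hJ\Big).$$
Fix $K$ so that the coefficient on the left is at least $1/(2C_0)$. Since $J$ is nonincreasing, $\int_0^hJ\le K\int_0^\varepsilon J$. This proves (2.1).

For (2.2), put $\gamma:=p(1-\alpha)/2\in(0,1)$. By Fubini's theorem and (2.1),
$$E\int_0^1(1-t)^{\gamma-1}|\beta|^pdt=A(1)+(1-\gamma)\int_0^1\varepsilon^{\gamma-2}A(\varepsilon)\,d\varepsilon\le C_\alpha\Big(1+V+\int_0^1\tau^{\gamma-1}J\,d\tau\Big).$$
Lemma 3.2 completes the proof. □

**Proof of Theorem 2.2.** We have $p(1-\alpha_*)/2=q/2<1$. Hence $\int_0^1J<\infty$ by Lemma 3.2, and $V<\infty$ by Lemma 3.3(ii).

*Step 1: the stochastic integral.* Since $|Z|^q\le C(1+|\beta|^p)$, (2.2) gives
$$E\int_0^1(1-t)^{q/2-1}|Z|^qdt<\infty.\tag{4.1}$$
For $k\ge0$, put
$$t_k:=1-2^{-k},\qquad I_k:=[t_k,t_{k+1}],\qquad M_k:=\Big(2^{k+2}\int_{I_{k+1}}|Z|\,dt\Big)^*.$$
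By Lemma 3.4, $|Z|\le2\max(M_k,R^*)$ a.e. on $I_k$. It follows that
$$\int_0^1|Z|^2dt\le2\sum_k2^{-k}M_k^2+(2R^*)^{2-q}\int_0^1|Z|^qdt.\tag{4.2}$$

Doob's inequality gives $EM_k^q\le C2^kE\int_{I_{k+1}}|Z|^qdt$. Since $q/2<1$, (4.1) yields
$$E\Big(\sum_k2^{-k}M_k^2\Big)^{q/2}\le\sum_k2^{-kq/2}EM_k^q<\infty.$$
Also $P(R^*>\ell)\le ER/\ell$ and $2-q<1$, so $E(R^*)^{2-q}<\infty$. By the Cauchy–Schwarz inequality, the square root of the last term in (4.2) is integrable.

This proves the first part of (2.3). Hence $S$ extends continuously to $[0,1]$. By the Burkholder–Davis–Gundy inequality, $S(1)$ is integrable and $ES(1)=V$.

*Step 2: the initial function.* Take $f_n$ from Lemma 3.5 and write $\varphi_n:=\varphi_{f_n}$. Subtract constants so that $\int f_n\,dP_1=0$. By (1.2) and Lemma 3.3(ii), applied with initial law $\delta_x$,
$$\varphi_n(0,x)\ge-V(\delta_x,P_1)\ge-C(1+|x|^p).$$
Since $\int\varphi_n(0,\cdot)\,dP_0\to-V$, the sequence $\varphi_n(0,\cdot)$ is bounded in $L^1(P_0)$.

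Pass to a subsequence along which (3.6) holds a.s. at every $t_k$. By Komlós' theorem [6], an $L^1$-bounded sequence has a subsequence whose Cesàro means converge a.e. to an integrable function. Pass to such a subsequence of $\varphi_n(0,\cdot)$ and call the limit $f_0$. Put
$$Y(t):=f_0(X(0))+S(t),\qquad y_k(x):=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\varphi_n(t_k,x).$$
Then $Y(t_k)=y_k(X(t_k))$ a.s. for every $k$.

*Step 3: the terminal function.* By continuity, $Y(1)=\lim_ky_k(X(t_k))$ a.s. Let $B$ be a Brownian motion starting at $0$. By Blumenthal's zero–one law, for each $x$ the variable
$$\limsup_ky_k(x+B(2^{-k}))$$
is a.s. equal to a constant $f(x)\in[-\infty,\infty]$. The function $f$ is Borel by Fubini's theorem.

Since $E\int_0^1|\beta|^2dt<\infty$, the law of $X$ is absolutely continuous with respect to Wiener measure with initial law $P_0$. Brownian motion is reversible with respect to Lebesgue measure. Hence the law of $(X(1-\tau))_{\tau\le1/2}$ is absolutely continuous with respect to $\int\mathrm{Law}\big((x+B(\tau))_{\tau\le1/2}\big)\,dx$.

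It follows that $Y(1)=f(X(1))$ a.s., and so $f\in L^1(P_1)$. This gives (1.4). Taking expectations gives the second part of (2.3). □

**Proof of Theorem 2.3.** Multiplying $\theta$ by a constant, we assume $\theta\le\frac18$. We shall use two elementary bounds, valid for all $a,\eta>0$ and $r,s,\tau\in(0,1]$:
$$\frac{\theta(r)}{\theta(s)}\le C_\eta\max(1,r/s)^\eta,\qquad\sum_{k\ge1}2^{ak}e^{-4^k\tau/2}\le C_a\tau^{-a/2}.\tag{4.3}$$

*Step 1: the terminal data.* Put $\theta_k:=\theta(2^{-k})$ and $s_k:=\theta_1+\dots+\theta_k$. By assumption, $s_k\to\infty$. Take $\chi\in C_c^\infty((-3,3);[0,1])$ equal to $1$ on $[-2,2]$, and put
$$\chi_k(\xi):=\sum_{n\in\mathbf Z}\chi\big((\xi-s_k-n)/\theta_k\big).$$
By (4.3), $|\chi_k'|+|\chi_k''|\le C2^{(q-1)k}$. Define
$$u_N(\tau,x):=\sum_{k=1}^Ne^{-4^k\tau/2}\chi_k(x_1)\cos(2^kx_1),\qquad\zeta_N(\tau,\xi):=-\sum_{k=1}^N2^ke^{-4^k\tau/2}\chi_k(\xi)\sin(2^k\xi).$$
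Let $\zeta:=\lim_N\zeta_N$, and let $\mathbf e_1$ be the first basis vector. Differentiation and (4.3) give, uniformly in $N$,
$$|\zeta_N|\le C\tau^{-1/2},\qquad|D_xu_N-\zeta_N\mathbf e_1|\le C\tau^{(1-q)/2},\qquad|(\partial_\tau-\tfrac12\triangle)u_N|\le C\tau^{-q/2}.\tag{4.4}$$

*Step 2: gradient bounds.* Put $f_N:=u_N(0,\cdot)$, $\varphi_N:=\varphi_{f_N}$ and $z_N(\tau,x):=D_x\varphi_N(1-\tau,x)$. Duhamel's formula gives
$$z_N(\tau)=D_xu_N(\tau)+\int_0^\tau Dg_{\tau-s}*\Big[H(1-s,\cdot\,;z_N(s))-(\partial_s-\tfrac12\triangle)u_N(s)\Big]ds.\tag{4.5}$$
The function $\nu(\tau):=\sup_{s\le\tau}\sqrt s\,\|z_N(s)\|_\infty$ is continuous and vanishes at $0$. By (3.1), (4.4) and (4.5),
$$\nu(\tau)\le C_2+C\tau^{1-q/2}\big(1+\nu(\tau)^q\big).$$
By continuity, $\nu(\tau_0)\le2C_2$ for some $\tau_0\in(0,1)$ independent of $N$.

Put $T:=1-\tau_0$, so that the functions $\varphi_N(T,\cdot)$ are uniformly Lipschitz. For $t<T$, consider the diffusion with drift $b_{f_N}$ started at $(t,x)$. By (3.3), it maximizes $E[\varphi_N(T,X(T))-\int_t^TL\,ds]$, and the maximum is $\varphi_N(t,x)$.

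Comparison with the zero drift gives $E\int_t^TL\,ds\le C+CE\int_t^T|\beta|\,ds$. By (B.1), $E\int_t^TL\,ds\le C$. Translating this diffusion by $y$ and using (B.3), we get $\varphi_N(t,x+y)\ge\varphi_N(t,x)-C|y|$ for $|y|\le1$.

This proves the first of the following bounds on all of $(0,1]$. The second then follows from (4.4) and (4.5):
$$|z_N|\le C\tau^{-1/2},\qquad|z_N-\zeta_N\mathbf e_1|\le C\tau^{(1-q)/2}.\tag{4.6}$$
The bracket in (4.5) is now bounded by $Cs^{-q/2}$. Hence the $z_N$ are equicontinuous on compact subsets of $(0,1]\times\mathbf R^d$. A subsequence converges locally uniformly to a function $z$, which satisfies (4.6) with $\zeta$ in place of $\zeta_N$.

*Step 3: the minimizer.* Put $b(t,x):=D_zH(t,x;z(1-t,x))$. By (3.1),
$$|b(t,x)|\le C(1-t)^{-(q-1)/2}.$$
Let $X$ be the process of Lemma 3.6, and let $P_1=\rho\,dx=mw\,dx$ be the law of $X(1)$. Its cost is finite because $|b|^p\le C(1-t)^{-q/2}$.

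Along $X$ and along the subsequence, $e_{f_N}(t)\to0$ for $t<1$, and $e_{f_N}(t)\le C(1-t)^{-q/2}$. By (3.3) and dominated convergence, the cost of $X$ equals $\lim F(f_N)\le V(P_0,P_1)$. So $X$ is the minimizer, and
$$Z(t)=z(1-t,X(t)).$$

*Step 4: proof of (i) and (ii).* In $L^\infty$, (3.8) gives
$$\|m^y-m\|_\infty\le C|y|+C\int_0^1\tau^{-q/2}\min(1,|y|\tau^{-1/2})\,d\tau\le C|y|^{2-q}.$$
Since $c\le m\le C$, this proves (i).

The set $\{x:\chi_k(x_1)\ne0\}$ has $w$-measure at most $C\theta_k$. By (4.6) and (4.3),
$$\|z(\tau,\cdot)\|_{L^q(w)}\le C\sum_k2^ke^{-4^k\tau/2}\theta_k^{1/q}+C\tau^{(1-q)/2}\le C\tau^{-1/2}\theta(\sqrt\tau)^{1/q}.$$
Since $|b|^p\le C(1+|z|^q)$, it follows that
$$\|b(1-\tau,\cdot)\|_{L^p(w)}\le C\tau^{-(q-1)/2}\theta(\sqrt\tau)^{1/p}.$$
Insert this in (3.8) and use (4.3) with $\eta<q-1$. We obtain
$$\|m^y-m\|_{L^p(w)}\le C|y|^{2-q}\theta(|y|)^{1/p}.$$
Finally, $c\le m\le C$ and $|D\log w|\le1$ imply
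$$\|(\rho^{1/p})^y-\rho^{1/p}\|_p\le C\|m^y-m\|_{L^p(w)}+C|y|.$$
By (4.3), $|y|\le C|y|^{2-q}\theta(|y|)^{1/p}$. This proves (ii).

*Step 5: proof of (iii).* The error $\tau^{(1-q)/2}$ in (4.6) is square integrable. Moreover, the law of $X$ is equivalent to Wiener measure with initial law $P_0$. It therefore suffices to show, for a one-dimensional Brownian motion $B$ with any starting point, that
$$\int_0^1\zeta(\tau,B(1-\tau))^2d\tau=\infty\quad\text{a.s.}\tag{4.7}$$

Put
$$\mathcal G_j:=\sigma(B(t):t\le1-4^{-j}),\qquad Q_j:=\int_{4^{-j}}^{2\cdot4^{-j}}\zeta(\tau,B(1-\tau))^2d\tau.$$
Then $Q_j$ is $\mathcal G_j$-measurable and $0\le Q_j\le C$.

Choose a Schwartz function $\omega$ such that $\int e^{i\lambda y}\omega(y)\,dy$ equals $1$ at $\lambda=1$ and vanishes for $\lambda\notin(\frac12,2)$. Let $4^{-j}\le\tau\le2\cdot4^{-j}$. In the integral below, replacing each $\chi_k(\xi+2^{-j}y)$ by $\chi_k(\xi)$ causes an error of at most $C2^{-j}\tau^{-q/2}$. After this replacement only the term $k=j$ survives. Hence
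$$\Big|\int\zeta(\tau,\xi+2^{-j}y)\,\omega(y)\,dy\Big|\ge\frac{2^{j-1}}{\mathrm e}\chi_j(\xi)-C2^{(q-1)j}.$$
We also have $|\zeta(\tau,\cdot)|\le C2^j$, so the tails of $\omega$ can be discarded. Since $q<2$, there is a constant $\ell$ such that, for all large $j$,
$$\int_{-\ell}^\ell\zeta(\tau,\xi+2^{-j}y)^2dy\ge c4^j\qquad\text{whenever }\chi_j(\xi)=1.$$

Given $\mathcal G_{j-1}$, the variable $B(1-\tau)$ is Gaussian with mean $B_j:=B(1-4^{1-j})$ and variance between $2\cdot4^{-j}$ and $3\cdot4^{-j}$. Thus, for large $j$,
$$E[Q_j|\mathcal G_{j-1}]\ge c\,1_{\{\chi_j(B_j)=1\}}.$$
Since $s_j\to\infty$, the point $B(1)$ lies in $[s_{j-1},s_j]+\mathbf Z$ for infinitely many $j$. By the Hölder continuity of $B$ and (4.3), a.s. $|B_j-B(1)|\le\theta_j$ for all large $j$. Therefore $\chi_j(B_j)=1$ infinitely often, and $\sum_jE[Q_j|\mathcal G_{j-1}]=\infty$ a.s.

A martingale with bounded increments cannot tend to $-\infty$ with positive probability. Applying this to $\sum_{j\le n}(Q_j-E[Q_j|\mathcal G_{j-1}])$ gives $\sum_jQ_j=\infty$ a.s., which proves (4.7). □

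**Proof of Corollary 2.1.** In each of the three cases, the stated condition implies $\rho^{1/p}\in W^{\alpha_*,p}$, so Theorem 2.2 gives sufficiency.

Necessity in (iii) is Theorem 2.3. For (i) and (ii), take $\theta\equiv1$ in that theorem. The resulting marginals have all moments, $\log(\rho/w)\in C_b^\alpha$ for every $\alpha\le\alpha_*$, and $\rho^{1/p}\in W^{\alpha,p}$ for every $\alpha<\alpha_*$. □
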